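# LAC: Lazily Aggregated Cuts for Accelerated Distributed Learning with Few Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazily aggregated gradient method (LAG) of Chen, Giannakis, Sun and Yin has the $O(\kappa\log(1/\epsilon))$ iteration complexity of gradient descent, and it provably saves uploads when the workers' smoothness constants are very unequal. We present a worker-triggered method, **L**azily **A**ggregated **C**uts (**LAC**), whose savings need no heterogeneity. For $M$ convex local losses on $\mathbb R^d$ whose sum has condition number $\kappa$, two guarantees hold at once: i) LAC takes $\tilde O(\sqrt\kappa)$ synchronous iterations, each with one gradient per worker; and ii) all workers together upload $\tilde O(M+d)$ gradients in expectation. Thus the accelerated rate is compatible with a total communication that is polylogarithmic in $\kappa$. For regularized losses, $d$ can be replaced by the effective dimension. We also treat nonconvex local losses under the Polyak–Łojasiewicz condition, and prove lower bounds for methods that stay in the span of the uploaded gradients.

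## 1 Introduction

We study the problem

$$
\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta),\qquad \mathcal L(\theta):=\sum_{m=1}^M\mathcal L_m(\theta),\tag{1}
$$

where the smooth loss $\mathcal L_m$ is held by worker $m$, and a server coordinates the workers. In one *iteration*, the server sends $O(d)$ numbers to each worker. Each worker evaluates its loss and gradient at one point, and decides by itself what to upload. One *upload* is one gradient with $O(1)$ scalars. Several gradients sent together count as several uploads.

As in Chen et al. (2018), there are two costs of reaching accuracy $\epsilon$: the number of iterations $\mathbb I(\epsilon)$, and the total number of uploads $\mathbb C(\epsilon)$. **Our goal** is to make both nearly optimal with one method.

### 1.1 Prior art

Let $L$ and $L_m$ be the smoothness constants of $\mathcal L$ and $\mathcal L_m$, let $\mu$ be the strong convexity constant of $\mathcal L$, and let $\kappa=L/\mu$.

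**Lazy aggregation.** Theorem 1 of Chen et al. (2018) gives LAG the iteration complexity $O(\kappa\log(1/\epsilon))$. Their Proposition 1 bounds its uploads by a fraction of $M\kappa\log(1/\epsilon)$, with savings from workers whose $L_m$ is roughly below $L/M$. They leave savings in broader settings open. Later work covers stochastic gradients (Chen et al., 2020), and gives simpler triggers with explicit unaccelerated rates (Richtárik et al., 2022).

**Acceleration and sampling.** The batch accelerated method (Nesterov, 2004) takes $\tilde O(\sqrt\kappa)$ iterations and $\tilde O(M\sqrt\kappa)$ uploads. Accelerated finite-sum methods need $\tilde O(M+(M\sum_mL_m/\mu)^{1/2})$ uploads (Allen-Zhu, 2017; Lan and Zhou, 2018). For regularized linear models, square-root sampling improves the second term to $\sum_m\sqrt{L_m/\mu}$ (Allen-Zhu et al., 2016). All these bounds are of order $M\sqrt\kappa$ when the $L_m$ are of order $L$.

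**Cutting planes.** Batch cutting-plane methods take $\tilde O(d)$ iterations and $\tilde O(Md)$ uploads. Dong et al. (2022) and Ghadiri et al. (2024) reduce the cost when each loss depends on few coordinates. For least squares, Ghadiri et al. communicate the equivalent of $\tilde O(M+d)$ vectors by sampling the data matrix. Vempala et al. (2020) give a distributed center-of-gravity method in which a machine speaks when one of its constraints is violated.

Applied to the epigraph form of (1), the last idea already leads to $\tilde O(M+d)$ uploads, so we do not claim that count by itself. It collects one cut per iteration, however, and so spends $\tilde O(M+d)$ iterations as well.

### 1.2 Our contributions

We show that $\tilde O(M+d)$ uploads suffice *at the accelerated rate*. To our knowledge, no earlier method has both guarantees for general smooth convex local losses.

| Method | Iterations | Uploads |
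|---|---|---|
| LAG | $\kappa$ | up to $M\kappa$ |
| Batch accelerated gradient | $\sqrt\kappa$ | $M\sqrt\kappa$ |
| Batch cutting planes | $d$ | $Md$ |
| One cut per iteration | $M+d$ | $M+d$ |
| **LAC** (Theorem 1) | $\sqrt\kappa$ | $M+\min\{d,M\sqrt\kappa\}$ |
| Lower bound for span methods (Proposition 2) | $\min\{d,\sqrt\kappa\}$ | $M+\min\{d,M\sqrt\kappa\}$ |

*Table 1: Costs for convex local losses, without logarithmic factors.*

Theorem 1 holds under the smoothness and Polyak–Łojasiewicz (PL) assumptions of the LAG theorem. Its bounds degrade with the nonconvexity of the local losses. Proposition 1 replaces $d$ by an effective dimension, and Theorem 2 covers the general convex case.

The main difficulty is that a worker must usually stay silent even when its gradient contradicts the server's model. Otherwise many workers upload redundant information at once. Our main technical result, Lemma 3, shows that acceleration survives this silence, provided that each gradient contradicts the model only logarithmically many times.

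Several ingredients are borrowed:

- The stages follow level methods (Lemaréchal et al., 1995; Lan, 2015), with separate cuts for each summand (Birge and Louveaux, 1988).
- The stability of Gaussian-weighted centroids was used by Bubeck et al. (2020).
- The trigger adapts the weight doubling of Clarkson (1995), and its analysis is a sample compression argument (Littlestone and Warmuth, 1986).
- Evaluating gradients at averages, and keeping the resulting Bregman terms, follows Cutkosky (2019) and Joulani et al. (2020). Our use of many lags resembles the Zames–Falb multipliers in Lessard et al. (2016).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $D_F(y,x):=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The symbol $\tilde O$ hides powers of $\log(M\kappa/\epsilon)$. An interval $(j,k]$ is a set of integers. Constants in $O$ and $\Omega$ are absolute.

## 2 LAC: Lazily Aggregated Cuts Approach

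LAC runs in stages. A stage receives differentiable convex functions $F_m$ with sum $F$, a point $x^0$, and numbers $\delta,R>0$. Either it lowers $F$ by $\delta/8$, or it certifies that $F$ cannot be lowered by $\delta$ within distance $R$ of $x^0$. The basic case is $F_m=\mathcal L_m$.

The stage also receives numbers $Q$ and $d_*$. We require that, for some matrix $H\succeq0$ with eigenvalues $\lambda_i$,

$$
D_F(y,x)\le\tfrac12(y-x)^\top H(y-x)\ \ \forall x,y,\qquad
Q\ge\max\Big\{1,\frac{\|H\|R^2}{\delta}\Big\},\qquad
d_*\ge\sum_{i=1}^d\min\Big\{1,\frac{\lambda_iR^2}{\delta}\Big\}.\tag{2}
$$

The choice $d_*=d$ is always valid, and the method does not use $H$. Let $K=2^n$ be the smallest power of two satisfying

$$
K\ge6\,r^{3/2}h^4\sqrt Q,\qquad\text{where } h:=n+1,\quad r:=h+\lceil\log_2M\rceil.\tag{3}
$$

Then $K=O(\sqrt Q\log^{11/2}(2MQ))$. Set $P:=4(M+d_*)\log(8MQ)$ and $\sigma^2:=R^2/P$. Note that $P\ge8(M+d_*)$.

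**Cuts.** The gradient of worker $m$ at the query point $x^j$ defines the *cut*

$$
\ell_m^j(y):=F_m(x^j)+\langle\nabla F_m(x^j),y-x^j\rangle\le F_m(y).
$$

The server works with pairs $(y,t)\in\mathbb R^d\times\mathbb R^M$, where $t_m$ is an allowance for the loss of worker $m$. A pair *violates* $\ell_m^j$ if $\ell_m^j(y)>t_m$.

**The server's proposal.** Define a log-concave law $\pi$ on pairs as follows. Draw $y\sim N(x^0,\sigma^2I)$, and independently draw each $t_m-\ell_m^0(y)$ uniformly from $[0,2Q\delta]$. Let $S$ be the support of $\pi$.

The server keeps a closed convex set $C\subseteq S$. By a fixed rule, it computes a mass estimate $\hat\pi(C)\in[\pi(C),e\,\pi(C)]$ and, if the mass is positive, a *center* $c(C)\in C$ with

$$
(c(C)-\bar c)^\top\Sigma^{-1}(c(C)-\bar c)\le\frac1{100K}.\tag{4}
$$

Here $\bar c$ and $\Sigma$ are the mean and covariance of $\pi$ conditioned on $C$. The exact mass and mean qualify. The proposal at iteration $k$ is the center $(z^k,t^k)$ of the current set, and we put $z^0:=x^0$.

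**The query point.** Let $\mathcal I$ be the family of dyadic intervals $(i2^s,(i+1)2^s]\subseteq(0,K]$. They have $h$ different lengths. Gradients are evaluated at

$$
\textbf{LAC iteration}\qquad x^k=\frac{z^k+\frac Kh\sum_{j:(j,k]\in\mathcal I}x^j}{1+\frac Kh\,\#\{j:(j,k]\in\mathcal I\}}.\tag{5}
$$

To see the purpose of (5), rewrite it as $z^k-x^k=\frac Kh\sum_j(x^k-x^j)$, and use

$$
\langle\nabla F(x^k),x^k-x^j\rangle=F(x^k)-F(x^j)+D_F(x^j,x^k).
$$

The function values telescope over the intervals of each length. Hence

$$
\sum_{k=1}^K\sum_{m=1}^M\ell_m^k(z^k)=\sum_{k=1}^KF(x^k)+K\big(F(x^K)-F(x^0)\big)+\frac Kh\,\mathcal D,
\qquad \mathcal D:=\sum_{(j,k]\in\mathcal I}D_F(x^j,x^k).\tag{6}
$$

The term $\mathcal D$ measures the change of the gradients on every time scale. It will pay for the cuts that workers withhold.

**The trigger.** Worker $m$ keeps a counter $\nu_m^j$, initially zero, for each of its cuts. At iteration $k$ it applies the following rule to each $1\le j\le k$, with independent coins:

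$$
\textbf{LAC condition}\qquad\text{if }\ell_m^j(z^k)>t_m^k,\text{ add one to }\nu_m^j\text{, then upload }\ell_m^j\text{ with probability }2^{\nu_m^j-r}.\tag{7}
$$

**Algorithm 1 (one stage of LAC).**

1. The server broadcasts $x^0$, and every worker uploads $\ell_m^0$.
2. The server sets $C=S\cap\{\sum_mt_m\le F(x^0)-\delta/2\}$.
3. For $k=1,\dots,K$:
   - (a) If $\hat\pi(C)<e^{-2P}$, the server **aborts** and returns $x^+=x^0$.
   - (b) If $c(C)$ violates an uploaded cut, the server **accepts** the first such $\ell_m^j$ in lexicographic order. It sets $C\leftarrow C\cap\{t_m\ge\ell_m^j(y)\}$ and goes back to (a).
   - (c) The server sets $(z^k,t^k)=c(C)$, computes $x^k$ by (5), and **sends** $(x^k,z^k,t_m^k)$ to each worker $m$.
   - (d) Each worker **computes** $\ell_m^k$ and **uploads** according to (7).
4. The server returns $x^+=\frac1{2K}\sum_{k=1}^Kx^k+\frac12x^K$.

We make two remarks.

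**R1)** The loop (a)–(b) involves no communication. A stage therefore takes at most $K+1$ iterations, and the workers never coordinate with each other.

**R2)** The server does much more arithmetic than in LAG. Approximate means and masses are standard tasks for log-concave sampling (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007). We count iterations and uploads only, and make no claim about running time.

## 3 Iteration and communication complexity

The analysis uses the following conditions.

**Assumption 1.** Each $\mathcal L_m$ is $L_m$-smooth, and $\mathcal L$ is $L$-smooth.

**Assumption 2.** Each $\mathcal L_m$ is convex, and $\mathcal L$ is coercive.

**Assumption 3.** $\mathcal L$ has a minimizer $\theta^*$, and satisfies the PL condition $2\mu(\mathcal L(\theta)-\mathcal L(\theta^*))\le\|\nabla\mathcal L(\theta)\|^2$ for all $\theta$, with $0<\mu\le L$.

Assumption 3 holds if $\mathcal L$ is $\mu$-strongly convex. Under Assumption 1, fix $\rho_m\ge0$ such that $\mathcal L_m+\frac{\rho_m}2\|\cdot\|^2$ is convex, and put $\rho:=\sum_m\rho_m$. This is no restriction, since $\rho_m=L_m$ always works. For convex local losses, such as the square and logistic losses, we take $\rho=0$.

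We first analyze one stage under (2). Proofs not given here are in the appendices.

**Lemma 1 (stable proposals).** *The following hold for every outcome of the coins.*

*(i) At most $8P$ cuts are accepted.*

*(ii) Every increasing sequence of iteration indices $0\le k_0<k_1<\cdots$ satisfies $\sum_i\|z^{k_{i+1}}-z^{k_i}\|^2\le9R^2$.*

*(iii) If some $y^\circ$ has $\|y^\circ-x^0\|\le R$ and $F(y^\circ)\le F(x^0)-\delta$, the stage does not abort.*

An uploaded cut need not be accepted. The next lemma shows that this waste costs only a logarithmic factor.

**Lemma 2 (lazy communication).** *No proposal violates $\ell_m^0$. For $j\ge1$, at most $r$ proposals $(z^k,t^k)$ with $k\ge j$ violate $\ell_m^j$. The number $X$ of uploads after step 1 satisfies $X\le MK$ and*

$$
\mathbb E\,(3/2)^X\le\sqrt e\,(MK^2+1)^{8P}.
$$

*In particular, a stage uses $O((M+d_*)\log^2(2MQ))$ uploads in expectation.*

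Lemma 2 allows every fresh cut to be violated when it is computed, and does not limit the size of a violation. Nevertheless, the total violation is controlled by $\mathcal D$.

**Lemma 3 (cost of silence).** *If the stage does not abort, then*

$$
\sum_{k=1}^K\sum_{m=1}^M\big(\ell_m^k(z^k)-t_m^k\big)\le6\,r^{3/2}h^{7/2}\sqrt{Q\delta\,\mathcal D}.\tag{8}
$$

**Lemma 4 (descent lemma).** *If the stage does not abort, then $F(x^+)\le F(x^0)-\delta/8$ and $\|x^+-x^0\|\le3R$.*

*Proof.* Every proposal has $\sum_mt_m^k\le F(x^0)-\delta/2$. Convexity, (6) and (8) give

$$
2KF(x^+)\le\sum_{k=1}^KF(x^k)+KF(x^K)\le2KF(x^0)-\frac{K\delta}2+6r^{3/2}h^{7/2}\sqrt{Q\delta\mathcal D}-\frac Kh\mathcal D.
$$

Maximizing over $\mathcal D\ge0$ bounds the last two terms together by $9r^3h^8Q\delta/K$. By (3), this is at most $K\delta/4$, which proves the first claim. The point $x^+$ is a convex combination of $z^0,\dots,z^K$, so the second claim follows from Lemma 1(ii). ∎

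### 3.1 Convergence in the strongly convex and PL cases

Let $\Delta_0>0$ be an upper bound on $\mathcal L(\theta^0)-\mathcal L(\theta^*)$. The server can use $\|\nabla\mathcal L(\theta^0)\|^2/(2\mu)$, which is at most $\kappa$ times the true gap. Put $\chi:=1+\rho/\mu$ and $\Delta_s:=(1-\frac1{16\chi})^s\Delta_0$. Let $\theta^{s+1}$ be the output of Algorithm 1 with $x^0=\theta^s$ and

$$
F_m=\mathcal L_m+\frac{\rho_m}2\|\cdot-\theta^s\|^2,\quad\delta=\frac{\Delta_s}{2\chi},\quad R^2=\frac{2\Delta_s}{\mu\chi^2},\quad Q=\frac{4(L+\rho)}{\mu+\rho},\quad d_*=d.\tag{9}
$$

**Theorem 1 (strongly convex and PL cases).** *Under Assumptions 1 and 3, LAC satisfies $\mathcal L(\theta^s)-\mathcal L(\theta^*)\le\Delta_s$ for all $s$ and every outcome of the coins. Let $\Gamma:=\log(2M\kappa)$ and $0<\epsilon\le1/2$. The error $\epsilon\Delta_0$ is reached with*

$$
\mathbb I_{\rm LAC}(\epsilon)=O\Big(\frac{\sqrt{(\mu+\rho)(L+\rho)}}{\mu}\,\Gamma^{11/2}\log\frac1\epsilon\Big),\qquad
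\mathbb E\,\mathbb C_{\rm LAC}(\epsilon)=O\Big(\Big(1+\frac\rho\mu\Big)(M+d)\,\Gamma^2\log\frac1\epsilon\Big),
$$

*and always $\mathbb C_{\rm LAC}(\epsilon)\le M\,\mathbb I_{\rm LAC}(\epsilon)$. In particular, for convex local losses,*

$$
\boxed{\ \mathbb I_{\rm LAC}(\epsilon)=O\big(\sqrt\kappa\,\Gamma^{11/2}\log(1/\epsilon)\big),\qquad\mathbb E\,\mathbb C_{\rm LAC}(\epsilon)=O\big((M+d)\,\Gamma^2\log(1/\epsilon)\big).\ }\tag{10}
$$

The condition number in (10) is that of the sum, and the $L_m$ do not appear. For $0<\rho\le L$, the iteration count is $\tilde O(\sqrt{\chi\kappa})$. The advantage over LAG shrinks as $\rho$ grows, and disappears when $\rho$ is of order $L$.

The bound $M+d$ is not useful for very large $d$. For regularized losses, a direction whose curvature is below the regularization level counts only fractionally.

**Proposition 1 (effective dimension).** *Let $\mathcal L_m=f_m+\frac{\mu_m}2\|\cdot\|^2$, where the $f_m$ are convex and differentiable, $\mu_m\ge0$ and $\sum_m\mu_m=\mu\in(0,L]$. Suppose that $f=\sum_mf_m$ satisfies $D_f(y,x)\le\frac12(y-x)^\top H(y-x)$ for all $x,y$, where $0\preceq H\preceq LI$. Given a number*

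$$
d_\mu\ge\sum_{i=1}^d\min\{1,\lambda_i(H)/\mu\},
$$

*LAC with the parameters in Appendix E attains (10) with $d_\mu$ in place of $d$.*

**Example.** Let $M=d=\kappa$, with convex losses and all $L_m$ of order $L$, and ignore logarithms. LAC takes $\sqrt M$ iterations and $M$ uploads. The guarantee for LAG is $M$ iterations and $M^2$ uploads. Batch acceleration and finite-sum methods guarantee $M^{3/2}$ uploads, and collecting one cut per iteration takes $M$ iterations.

As a second example, suppose that $\lambda_i(H)\le L/i^2$ in Proposition 1. Then $d_\mu=2\sqrt\kappa$ is valid. In every dimension, LAC needs $\tilde O(M+\sqrt\kappa)$ uploads, against $\tilde O(M\sqrt\kappa)$ for batch acceleration.

### 3.2 Convergence in the convex case

**Theorem 2 (convex case).** *Under Assumptions 1 and 2, let $\theta^*$ be a minimizer. Let $R_0$ be a known bound on $\|\theta-\theta^*\|$ over $\{\theta:\mathcal L(\theta)\le\mathcal L(\theta^0)\}$, and let $N:=LR_0^2/\epsilon\ge2$. With the parameters in Appendix F, LAC reaches $\mathcal L(\theta)-\mathcal L(\theta^*)\le\epsilon$ in $O(\sqrt N\log^{11/2}(MN))$ iterations, using $O((M+d)\log^3(MN))$ uploads in expectation.*

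The corresponding rate for LAG is $O(1/\epsilon)$ iterations, although that result needs only the sum to be convex.

### 3.3 Lower bounds

A *span method* starts at $0$, and each of its uploads is a value and gradient of a local loss. All its evaluation points, and its output, lie in the span of the gradients uploaded earlier. It may be randomized and may use any trigger. It is a *polling* method if the server alone chooses, from past uploads, which worker uploads at which point.

LAG is a span method, since its gradient differences determine the gradients. Its server-side variant and the usual incremental gradient methods are polling methods. LAC with exact means is also a span method, because $C$ is invariant under translations of $y$ orthogonal to the uploaded gradients.

**Proposition 2 (lower bounds).** *Let $\kappa\ge4$, $\epsilon\le(3M\kappa)^{-2}$ and $T:=\frac{\sqrt\kappa}{16}\log(1/\epsilon)$. Consider a span method that is given $L$, $\mu$ and the bounds $L_m=L$. Suppose that, with probability at least $1/2$, it reduces the initial gap by the factor $\epsilon$ whenever the local losses are convex quadratics with an $L$-smooth, $\mu$-strongly convex sum. Then its worst-case expected costs are at least:*

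*(i) $\Omega(\min\{d,T\})$ iterations;*

*(ii) $\Omega(M+\min\{d,MT\})$ uploads;*

*(iii) $\Omega(M\min\{d,T\})$ uploads, if it is a polling method.*

In this range, and up to logarithmic factors, the uploads of LAC are optimal among span methods for all $M$ and $d$. Its iterations are optimal in the same sense when $d\ge T$. Part (iii) shows that, within this class, the saving requires decisions by the workers. The proposition says nothing about methods that leave the span.

## 4 Conclusions

For convex local losses, lazy aggregation can reach the accelerated rate while uploading only $\tilde O(M+d)$ gradients, with no heterogeneity condition. The result is theoretical. The constants and logarithmic factors are large, the server computation is heavy, $\mu$ and the $\rho_m$ must be known, and we report no experiments. When the effective dimension is large and the $L_m$ are very unequal, the heterogeneity-based upload bounds of Section 1.1 can be smaller than ours. Finding a cheaper center, and determining the best dependence on $\rho$, remain open.

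## A Proof of Lemma 1

We use three published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A real log-concave random variable with mean $0$ and variance $1$ has density at most $1$, and is nonnegative with probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** A probability density proportional to $e^{-\|y-x^0\|^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976).

**Part (i).** Suppose that $\ell_m^j$ is accepted. The affine function $u=\ell_m^j(y)-t_m$ is positive at $c(C)$. By (4), its mean under $\pi(\cdot\mid C)$ is at least $-1/10$ times its standard deviation. By (F1) and (F2),

$$
\pi(u>0\mid C)\ge1/e-1/10>1/4.
$$

So each acceptance multiplies $\pi(C)$ by at most $3/4$. Before each acceptance, $\pi(C)\ge e^{-2P-1}$. The number of acceptances is therefore at most $1+(2P+1)/\log(4/3)\le8P$.

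**Part (ii).** Let $C'\subseteq C\subseteq S$ be convex sets of positive mass, and let $\bar z'$ and $\bar z$ be the conditional means of $y$. By (F1), the law of $y$ given $C$ has the form in (F3), and so does each of its exponential tilts. Its log moment generating function thus has Hessian at most $\sigma^2I$. With Jensen's inequality, for every $v$,

$$
e^{\langle v,\bar z'-\bar z\rangle}\le\mathbb E\big[e^{\langle v,y-\bar z\rangle}\mid C'\big]\le\frac{\pi(C)}{\pi(C')}\,e^{\sigma^2\|v\|^2/2}.
$$

Taking $v=(\bar z'-\bar z)/\sigma^2$ gives $\|\bar z'-\bar z\|^2\le2\sigma^2\log(\pi(C)/\pi(C'))$.

Let $\bar z^k$ be the exact mean of $y$ for the set used in step 3(c) of iteration $k$. Let $\bar z^0=x^0$, the mean for $S$. These sets are nested and have mass at least $e^{-2P-1}$, so

$$
\sum_i\|\bar z^{k_{i+1}}-\bar z^{k_i}\|^2\le2\sigma^2(2P+1)\le(2.1R)^2.
$$

By (4) and (F3), $\|z^k-\bar z^k\|\le\sigma/(10\sqrt K)$. The sum has at most $K$ terms, so the triangle inequality gives $(\sum_i\|z^{k_{i+1}}-z^{k_i}\|^2)^{1/2}\le2.1R+\sigma/5\le3R$.

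**Part (iii).** We exhibit a set of mass at least $e^{-2P}$ that always remains in $C$. Put $w:=y^\circ-x^0$. Let $v\sim N(0,\sigma^2I)$, with coordinates $v_i$ in an orthonormal eigenbasis of $H$. Let $B$ be the event that $|v_i|\le\sigma/\sqrt Q$ for every $i$ with $\lambda_iR^2>\delta$. There are at most $d_*$ such indices, so $\Pr(B)\ge(3\sqrt Q)^{-d_*}$.

Given $B$, the coordinates are independent and symmetric, with variances at most $\sigma^2$. By (2),

$$
\mathbb E[v^\top Hv\mid B]\le\frac\delta P\sum_i\min\Big\{1,\frac{\lambda_iR^2}\delta\Big\}\le\frac\delta8,\qquad
\mathbb E[\langle v,w\rangle^2\mid B]\le\sigma^2R^2\le\frac{R^4}8.
$$

By Markov's inequality, the conditions $v^\top Hv\le\delta/2$ and $|\langle v,w\rangle|\le R^2$ hold together with conditional probability at least $1/2$. They are symmetric in $v$. Let $\mathcal G$ be the set where they hold and also $\langle\nabla F(y^\circ),v\rangle\le0$. Then $\Pr(\mathcal G)\ge\frac14(3\sqrt Q)^{-d_*}$.

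For $v\in\mathcal G$, the density of $N(x^0,\sigma^2I)$ at $y=y^\circ+v$ is the density of $N(0,\sigma^2I)$ at $v$ times

$$
\exp\Big(-\frac{2\langle v,w\rangle+\|w\|^2}{2\sigma^2}\Big)\ge e^{-3P/2}.
$$

Such a point has $F(y)\le F(y^\circ)+\delta/4\le F(x^0)-3\delta/4$. By convexity of all the summands, it also has

$$
0\le F_m(y)-\ell_m^0(y)\le D_F(y,x^0)\le w^\top Hw+v^\top Hv\le Q\delta+\delta/2.
$$

Now choose any $t_m\in[F_m(y),F_m(y)+\delta/(4M)]$. The pair $(y,t)$ lies in $S$, satisfies $\sum_mt_m\le F(x^0)-\delta/2$, and violates no cut. Given $y$, these $t$ have probability $(8MQ)^{-M}$. Hence, at all times,

$$
\hat\pi(C)\ge\pi(C)\ge\tfrac14(8MQ)^{-(M+d_*)}e^{-3P/2}=\tfrac14e^{-7P/4}\ge e^{-2P}.\qquad∎
$$

## B Proof of Lemma 2

Every proposal lies in $S$, so it satisfies each $\ell_m^0$. By step 3(b), it also satisfies every cut uploaded earlier. At its $r$-th violation, a cut is uploaded with probability one. Thus each cut is violated at most $r$ times from its creation onward, and is uploaded at most once. In particular, $X\le MK$.

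Draw in advance independent Bernoulli variables $\xi_{m,j,\nu}$ with means $p_\nu=2^{\nu-r}$, for $1\le\nu\le r$. Use $\xi_{m,j,\nu}$ at the $\nu$-th violation of $\ell_m^j$. Note that $p_1\le1/(MK)$.

The *record* of a run is the ordered list of triples $(k,m,j)$ such that $\ell_m^j$ is accepted at iteration $k$. By Lemma 1(i), at most $(MK^2+1)^{8P}$ records are possible.

Fix the losses and the input of the stage. By induction on $k$, the record determines every set $C$, every proposal, every query point and cut, and whether and when the stage aborts. It therefore determines the final value of every counter.

Fix a possible record $\omega$, and consider a cut $\ell_m^j$ whose final counter under $\omega$ is $\nu\ge1$. If the run has record $\omega$, then $\xi_{m,j,1}=\dots=\xi_{m,j,\nu-1}=0$, because an uploaded cut is not violated again. The cut then contributes $\xi_{m,j,\nu}$ to $X$. The expectation

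$$
\mathbb E\Big[\mathbf 1\{\xi_{m,j,1}=\dots=\xi_{m,j,\nu-1}=0\}\,(3/2)^{\xi_{m,j,\nu}}\Big]
$$

equals $1+p_1/2$ if $\nu=1$. If $\nu\ge2$, it is at most $(1-p_\nu/2)(1+p_\nu/2)\le1$, since $p_{\nu-1}=p_\nu/2$. The coins of different cuts are independent, so

$$
\mathbb E\big[(3/2)^X\,\mathbf 1\{\text{record}=\omega\}\big]\le(1+p_1/2)^{MK}\le\sqrt e.
$$

Summing over $\omega$ proves the moment bound. Jensen's inequality then gives $\mathbb EX=O(P\log(MK))=O((M+d_*)\log^2(2MQ))$. Step 1 adds $M$ uploads. ∎

## C Proof of Lemma 3

We compare each fresh cut with an earlier cut of the same worker that the current proposal satisfies. The comparisons are arranged to telescope, and to involve at any time only a few query points common to all workers.

**Step 1: matching cuts to later iterations.** Define sets $U(I)\subseteq I$ for $I\in\mathcal I$, independently of the worker. For a singleton, let $U(I)=I$. If $I$ has left half $I_1$ and right half $I_2$, let $U(I)$ consist of $U(I_2)$ and the $\min\{r,|U(I_1)|\}$ largest elements of $U(I_1)$. Then $|U(I)|$ depends only on $|I|$, and $|U(I)|\le1+rn\le rh$.

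Fix a worker $m$. We construct, for every $I\in\mathcal I$, an injection $\phi_m:I\setminus U(I)\to I$ that extends the injections of its halves and satisfies

$$
\phi_m(j)>j,\qquad\ell_m^j\big(z^{\phi_m(j)}\big)\le t_m^{\phi_m(j)}.\tag{11}
$$

For singletons there is nothing to do. In the induction step, put $b:=|U(I_1)|=|U(I_2)|$. Exactly $b$ elements of $I_2$ are not yet images. We must assign the $\max\{b-r,0\}$ elements of $U(I_1)\setminus U(I)$, and we do so one at a time. At each assignment, at most $b-r-1$ of those $b$ iterations have been taken. By Lemma 2, at most $r$ of them violate the cut in question. So an admissible iteration remains.

For $I=(0,K]$, the arcs $j\to\phi_m(j)$ split $\{1,\dots,K\}$ into $|U((0,K])|\le rh$ increasing paths. Number the paths of each worker arbitrarily, and put the element $0$ in front of each path.

Let $\mathcal A_k$ be the union of $\{0\}$ and the sets $U(I)$, over the maximal dyadic subintervals $I$ of $(0,k]$. There are at most $n$ such intervals, so $|\mathcal A_k|\le1+nrh\le rh^2$. We claim that

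$$
\text{on every path of every worker, the last element not exceeding }k\text{ lies in }\mathcal A_k.\tag{12}
$$

Indeed, an element $j\le k$ outside $\mathcal A_k$ lies in $I\setminus U(I)$ for one of these intervals $I$. Its successor $\phi_m(j)$ then lies in $I$, and so does not exceed $k$.

**Step 2: telescoping.** Fix a path number $i$. Let $j_m(k)$ be the last element not exceeding $k$ on the $i$-th path of worker $m$. Define

$$
\Lambda^k:=\sum_m\ell_m^{j_m(k)},\qquad G^k:=\nabla\Lambda^k=\sum_m\nabla F_m\big(x^{j_m(k)}\big),\qquad W_i:=\sum_{k=1}^K(\Lambda^k-\Lambda^{k-1})(z^k).
$$

Each $k\ge1$ lies on exactly one path of worker $m$. If $j$ is its predecessor there, then $\ell_m^j(z^k)\le t_m^k$. This is (11) when $j\ge1$, and Lemma 2 when $j=0$. Thus $\ell_m^k(z^k)-t_m^k\le(\ell_m^k-\ell_m^j)(z^k)$, and the left side of (8) is at most $\sum_iW_i$.

Cuts are minorants, so $\Lambda^K(x^0)\le F(x^0)=\Lambda^0(x^0)$. Since $z^0=x^0$, it follows that

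$$
W_i\le\sum_{k=1}^K\langle G^k-G^{k-1},z^k-z^0\rangle=\sum_{1\le j\le k\le K}\langle G^k-G^{k-1},z^j-z^{j-1}\rangle.
$$

For $J=(k,k']$, write $G(J):=G^{k'}-G^k$ and $z(J):=z^{k'}-z^k$. Each pair $j<k$ has $j\in I_1$ and $k\in I_2$ for exactly one $I\in\mathcal I$. This gives a decomposition in the spirit of Young (1936):

$$
W_i\le\sum_{J\in\mathcal I,\,|J|=1}\langle G(J),z(J)\rangle+\sum_{s=1}^n\ \sum_{I\in\mathcal I,\,|I|=2^s}\langle G(I_2),z(I_1)\rangle.\tag{13}
$$

**Step 3: variation of the lagged gradients.** Put $\bar L:=Q\delta/R^2\ge\|H\|$. We show that every family $\mathcal J$ of disjoint subintervals of $(0,K]$ satisfies

$$
\sum_{J\in\mathcal J}\|G(J)\|^2\le4rh^3\,\bar L\,\mathcal D.\tag{14}
$$

For $I=(j,k]\in\mathcal I$, put $g_m(I):=\nabla F_m(x^k)-\nabla F_m(x^j)$ and $D_m(I):=D_{F_m}(x^j,x^k)\ge0$. For any set $V$ of workers, $\sum_{m\in V}F_m$ is convex and its Bregman divergence is at most $D_F$. It is therefore $\bar L$-smooth. A convex $\bar L$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2\bar LD_f(y,x)$ (Nesterov, 2004, Theorem 2.1.5). Hence

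$$
\Big\|\sum_{m\in V}g_m(I)\Big\|^2\le2\bar L\sum_{m\in V}D_m(I).\tag{15}
$$

Fix $J=(k,k']\in\mathcal J$. For each $m$, split the possibly empty interval $(j_m(k),j_m(k')]$ into its maximal dyadic subintervals. Let $V(I,J)$ be the set of workers whose splitting contains $I$. Then

$$
G(J)=\sum_{I\in\mathcal I}\ \sum_{m\in V(I,J)}g_m(I).
$$

A maximal dyadic subinterval of $(j,j']$ is the leftmost or the rightmost dyadic subinterval of its length, since otherwise its parent would also fit. It is thus determined by its length and by one of the endpoints $j,j'$. By (12), at most $h(|\mathcal A_k|+|\mathcal A_{k'}|)\le2rh^3$ of the sets $V(I,J)$ are nonempty. The Cauchy–Schwarz inequality and (15) give

$$
\|G(J)\|^2\le4rh^3\bar L\sum_{I\in\mathcal I}\ \sum_{m\in V(I,J)}D_m(I).
$$

The function $j_m$ is nondecreasing, so disjoint intervals $J$ give disjoint intervals $(j_m(k),j_m(k')]$. Each pair $(m,I)$ therefore occurs for at most one $J\in\mathcal J$. Since $\sum_I\sum_mD_m(I)=\mathcal D$, summing over $J$ proves (14).

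**Step 4: conclusion.** The right side of (13) consists of $h$ sums, each over disjoint intervals. Apply the Cauchy–Schwarz inequality to each, using (14) and Lemma 1(ii):

$$
W_i\le h\cdot\sqrt{4rh^3\bar L\mathcal D}\cdot3R=6\,r^{1/2}h^{5/2}\sqrt{Q\delta\mathcal D}.
$$

There are at most $rh$ path numbers, which proves (8). ∎

## D Proof of Theorem 1

The functions $F_m$ in (9) are convex, and (2) holds with $H=(L+\rho)I$. Moreover, $4\le Q\le4\kappa$, $F\ge\mathcal L$ and $F(\theta^s)=\mathcal L(\theta^s)$. Write $e_s:=\mathcal L(\theta^s)-\mathcal L(\theta^*)$, and assume inductively that $e_s\le\Delta_s$.

If the stage does not abort, Lemma 4 gives $e_{s+1}\le e_s-\Delta_s/(16\chi)\le\Delta_{s+1}$. It remains to show that an abort forces $e_s<\Delta_s/2$, because then $e_{s+1}=e_s\le\Delta_{s+1}$.

Suppose that $e_s\ge\Delta_s/2$. We use the standard gradient-flow argument for PL functions (cf. Karimi et al., 2016). Follow the unit-speed curve $\dot y=-\nabla\mathcal L(y)/\|\nabla\mathcal L(y)\|$ from $\theta^s$. The vector field is locally Lipschitz away from the minimizers, so the curve continues until it reaches one. By the PL condition, $\sqrt{\mathcal L(y)-\mathcal L(\theta^*)}$ decreases along it at rate at least $\sqrt{\mu/2}$.

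Stop after length $\chi^{-1}\sqrt{2e_s/\mu}\le R$, or earlier at a minimizer. The endpoint $y^\circ$ satisfies

$$
F(y^\circ)-\mathcal L(\theta^*)\le\Big(1-\frac1\chi\Big)^2e_s+\frac{\rho\,e_s}{\mu\chi^2}=\Big(1-\frac1\chi\Big)e_s\le e_s-\delta.
$$

By Lemma 1(iii), the stage does not abort. This completes the induction.

It follows that $\lceil16\chi\log(1/\epsilon)\rceil$ stages suffice. Each takes at most $K+1=O(\sqrt Q\,\Gamma^{11/2})$ iterations, and $\chi\sqrt Q=2\sqrt{(\mu+\rho)(L+\rho)}/\mu$. By Lemma 2, applied conditionally on the earlier stages, each stage uses $O((M+d)\Gamma^2)$ uploads in expectation. Finally, an iteration creates $M$ cuts and no cut is uploaded twice, so $\mathbb C_{\rm LAC}\le M\,\mathbb I_{\rm LAC}$. ∎

## E Proof of Proposition 1

Let $\tau:=1/288$ and $\Delta_s:=(1-\tau/32)^s\Delta_0$. Run stage $s$ from $\theta^s$ with

$$
F_m=\mathcal L_m-\frac{\mu_m}2\|\cdot-\theta^s\|^2,\qquad\delta=\frac{\tau\Delta_s}2,\qquad R^2=\frac{2\tau^2\Delta_s}\mu,\qquad Q=\kappa,\qquad d_*=d_\mu.
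$$

Each $F_m$ is $f_m$ plus an affine function, and $R^2/\delta=4\tau/\mu\le1/\mu$. Thus (2) holds. With $e_s$ as in Appendix D, assume that $e_s\le\Delta_s$. If the stage does not abort, both parts of Lemma 4 give

$$
e_{s+1}\le e_s-\frac{\tau\Delta_s}{16}+\frac\mu2\cdot9R^2=e_s-\frac{\tau\Delta_s}{32}\le\Delta_{s+1}.
$$

If $e_s\ge\Delta_s/2$, take $y^\circ=\theta^s+\tau(\theta^*-\theta^s)$. Strong convexity gives $\|y^\circ-\theta^s\|\le R$, and convexity gives $F(y^\circ)\le\mathcal L(y^\circ)\le\mathcal L(\theta^s)-\tau e_s\le F(\theta^s)-\delta$. By Lemma 1(iii), an abort therefore forces $e_s<\Delta_s/2\le\Delta_{s+1}$. Hence $O(\log(1/\epsilon))$ stages suffice, and (3) and Lemma 2 give the costs. ∎

## F Proof of Theorem 2

Let $\Delta_s:=(15/16)^sLR_0^2/2$. Run stage $s$ from $\theta^s$ with $F_m=\mathcal L_m$, $\delta=\Delta_s/2$, $R=R_0$, $Q=LR_0^2/\delta$ and $d_*=d$. Then (2) holds with $H=LI$, and smoothness gives $e_0\le\Delta_0$.

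No stage increases $\mathcal L$, so $\|\theta^s-\theta^*\|\le R_0$ for all $s$. By Lemma 1(iii) with $y^\circ=\theta^*$, an abort forces $e_s<\Delta_s/2$. Otherwise Lemma 4 gives $e_{s+1}\le e_s-\Delta_s/16$. By induction, $e_s\le\Delta_s$ for all $s$.

So $O(\log N)$ stages suffice. Their values of $Q$ grow geometrically up to $O(N)$. Summing the bounds from (3) and Lemma 2 over the stages proves the theorem. ∎

## G Proof of Proposition 2

We use a finite version of the chain of Nesterov (2004). Put $\gamma:=(L-\mu)/4$ and $\beta:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $x\in\mathbb R^q$, with the convention $x_0=1$, let

$$
\psi_q(x):=\frac\gamma2\Big[\sum_{i=1}^q(x_{i-1}-x_i)^2+(1-\beta)x_q^2\Big].
$$

Call the $i$-th term *link $i$*, and include the final square in link $q$. The function $\psi_q+\frac\mu2\|\cdot\|^2$ is $\mu$-strongly convex and $L$-smooth. Since $\mu\beta=\gamma(1-\beta)^2$, its minimizer is $(\beta^i)_{i\le q}$, and its gap at $0$ is $\gamma\beta/2$.

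For $\kappa\ge4$ we have $\beta\ge1/3$ and $\log(1/\beta)\le4/\sqrt\kappa$. Suppose that $x_{i+1}=0$ for some $i<q$ with $i\le T$. By strong convexity, the gap at $x$ divided by the gap at $0$ is at least

$$
\frac\mu\gamma\,\beta^{2i+1}>\frac{e^{-8i/\sqrt\kappa}}\kappa\ge\frac{\sqrt\epsilon}\kappa>M\epsilon.
$$

So relative error at most $M\epsilon$ requires a nonzero coordinate number $N_q:=\min\{q,\lceil T\rceil\}$. In all the instances below, every local loss also contains the term $\frac\mu{2M}\|\theta\|^2$.

**Part (i).** Give $\psi_d$ to one worker. Each iteration extends the support of the span by at most one coordinate, so success requires $N_d$ iterations.

**Part (ii).** If $d\ge M$, give each worker a copy of $\psi_q$ on its own block of $q=\lfloor d/M\rfloor$ coordinates. Success requires relative error at most $M\epsilon$ in every block. An upload extends the support of the span only in the sender's block, and by at most one coordinate. Hence success requires $MN_q\ge\min\{d/2,MT\}$ uploads.

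It remains to prove the bound $\Omega(M)$ for every $d$. Give worker $m$ the term $-\frac\mu Mb_m\theta_1$, where the $b_m$ are independent and uniform on $\{1,2,3,4\}$. Success requires

$$
\Big|\theta_1-\frac1M\sum_mb_m\Big|\le4\sqrt\epsilon<\frac1{2M}.
$$

Fix the method's randomness and all the data except $b_m$. All values of $b_m$ for which worker $m$ never uploads lead to the same output, and this output succeeds for at most one of them. So the probability that the method succeeds while worker $m$ is silent is at most $1/4$. Each worker therefore uploads with probability at least $1/4$.

**Part (iii).** Give link $i$ of $\psi_d$ to a worker $o_i$, where the $o_i$ are independent and uniform. Order simultaneous polls by worker index. Let phase $i$ run from the end of phase $i-1$ through the next poll of $o_i$, with phase $1$ starting at the beginning.

By induction, all points queried up to the end of phase $i$ are supported on the first $i-1$ coordinates. At such points, the links after $i$ have zero value and gradient. So no reply before the last one of phase $i$ involves link $i$ or a later link.

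Condition on the method's randomness and on $o_1,\dots,o_{i-1}$. Until it hits $o_i$, phase $i$ then polls a fixed sequence of workers. Thus it is completed within $M/8$ polls with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than half of the first $N_d$ phases are completed that quickly.

Success requires all these phases to be completed. Hence, with probability at least $1/4$, the method makes at least $MN_d/16$ polls. In both (ii) and (iii), averaging over the random instance yields a fixed instance with the claimed expected cost. ∎
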